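# Exponentially Many Curtailments on a Single Line: Coordinated Contingent Trading with Best-Trade Proposals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the coordinated trading process of Qin, Rajagopal and Varaiya, the system operator announces the binding line limits and curtails trades that overload the network. We count the curtailments when, in every round, all participants jointly propose the most profitable trade that the current announcement allows. For every even $S\ge4$ there is a market with one line, four participants and $S$ scenarios in which every proposal is unique and exactly $2^{S/2}$ trades are curtailed. Until the last trade, welfare stays below any prescribed fraction of the optimum. The count is tight within a factor of four among two-bus markets with unique proposals and all day-ahead participants at one bus. For radial networks with $L$ lines, unique proposals and an arbitrary feasible initial state, the worst case is $2^{\Theta(LS)}$. It is exponential even on a star without uncertainty.

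## I. Introduction

A grid supplied by variable sources needs contracts whose delivery depends on the weather and other events. Clearing them centrally requires the system operator (SO) to collect bids for every scenario and solve a stochastic dispatch problem. Qin, Rajagopal and Varaiya [1], extending Wu and Varaiya [2], propose a lighter design. Participants arrange trades themselves. The SO only scales down trades that overload a line and reports which limits are binding.

The efficiency results of [1], [2] concern the limit of this process, but a day-ahead market must close. This paper asks how many rounds are needed. We study the behavior used in the worked example of [1, Sec. VII]: everyone meets in every round and proposes the best trade consistent with the announcement. Search costs and strategic behavior are then absent, so any delay comes from the SO's feedback. On the two-bus network of that example, the delay can be exponential in the number of scenarios.

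### A. Contributions and Organization

Sections II and III state the model and show that the process is finite when proposals are unique. Section IV gives a one-line market with $2^{S/2}$ curtailments. It shows that the efficiency theorem of [1] cannot be strengthened to a polynomial bound on the number of rounds, even for reaching one percent of the optimal welfare. Section V gives the matching upper bound for markets whose day-ahead participants share a bus. Section VI treats radial networks, including the deterministic setting of [2]. Section VII traces a small instance. Proofs are in the appendices.

### B. Related Literature

Coordinated multilateral trading was introduced in [2], extended to contingent contracts in [1], and adapted to intraday markets in [3]. Chao and Peck [4] give a price-based alternative. We know of no published worst-case count of curtailments for the process studied here.

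The process is a feasible-direction method [5], and exponential examples are known for several related algorithms. These include the simplex method [6], the gravitational method [7], Wolfe's minimum-norm-point method [8], and the active-set method for convex maximization under every pivot rule [9]. Those examples use specially constructed polytopes and different steps. Here each step solves a whole concave relaxation exactly, and in our main example the scenarios are linked by a single scalar. Our star example is a separable resource allocation problem with one balance equation, a class solved efficiently by pegging and breakpoint search [10].

We borrow two standard ideas. The lower bounds make the process simulate a binary counter, as is common for pivot rules [11]. The upper bound uses Topkis's lattice argument [12].

### C. Notation

We write $[n]=\{1,\dots,n\}$ and $\mathbb 1\{\cdot\}$ for an indicator. Superscripts $t$ and $u$ index trading rounds.

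## II. Formulation

The model is that of [1].

### A. Network Model

The network has $L$ lines with positive ratings. Line flows are linear in the nodal injections, as in the DC approximation.

### B. Uncertainty Model

There are $S$ scenarios, with probabilities $\mathbb P(s)>0$. A *limit* $c$ consists of a line, a direction and a scenario. Its *slack* $\sigma_c(p)$ under an injection plan $p$ is the rating minus the flow in that direction and scenario. Each $\sigma_c$ is affine.

### C. Participant Model

Participant $i$ injects $p_{i,s}$ in scenario $s$. This lies in $[0,\bar p_{i,s}]$ for a producer and in $[-\bar p_{i,s},0]$ for a load. A day-ahead (DA) participant must inject the same amount in all scenarios, while a real-time (RT) participant need not. The utilities $u_{i,s}$ are continuous and concave, and vanish at zero. A plan is *admissible* if it meets these constraints and its injections sum to zero in every scenario.

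### D. Efficiency Benchmark

Welfare is $U(p)=\sum_{i,s}\mathbb P(s)\,u_{i,s}(p_{i,s})$. For a set $A$ of limits, define the problem

$$R(A):\qquad \text{maximize } U(z)\ \text{ over admissible } z \text{ with } \sigma_c(z)\ge0 \text{ for all } c\in A .$$

An admissible plan is *feasible* if all its slacks are nonnegative. The largest welfare of a feasible plan is $U^\star$.

## III. Trading Process

At a feasible state $y$, the rules of [1] allow any trade that adds no flow to a binding limit. Equivalently, the state after the uncurtailed trade must satisfy the limits binding at $y$. Choosing the most profitable such trade gives the following process.

**Definition 1 (Best-trade process).**

1. *Initialization.* Take a feasible state $y^0$ and set $t=0$.
2. *Announcement.* The SO announces $A^t=\{c:\sigma_c(y^t)=0\}$.
3. *Trading.* The participants propose the trade $z^t-y^t$, where $z^t$ solves $R(A^t)$.
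4. *Curtailment.* The SO sets $y^{t+1}=y^t+\gamma^t(z^t-y^t)$, using the largest $\gamma^t\le1$ that keeps the state feasible.
5. *Termination.* If $\gamma^t=1$, stop. Otherwise the trade is *curtailed*; increase $t$ and return to Step 2.

A run is *regular* if $R(A^t)$ has a unique solution in each of its rounds.

We always have $\gamma^t>0$. If $\gamma^t=1$, then $z^t$ is feasible and solves a relaxation, so it is efficient. With strictly concave utilities every run is regular.

**Theorem 1 (Finite termination).** *On any network, a regular run reaches an efficient dispatch after fewer than $3^{LS}$ curtailments.*

A change of clock makes the dynamics linear. While trades are being curtailed, define the *time* $\tau^t$ by $1+\tau^t=\prod_{u<t}(1-\gamma^u)^{-1}$. Call $(1+\tau^t)\sigma_c(y^t)$ the *scaled slack* of $c$.

**Lemma 1 (Linear clock).** *During round $t$, the scaled slack of each limit $c$ changes at the constant rate $\sigma_c(z^t)$. The round ends in a curtailment when a positive scaled slack first reaches zero. If no rate is negative, the trade is accepted in full.*

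## IV. Lower Bound on a Single Line

**Theorem 2 (Exponentially many curtailments).** *Let $S\ge4$ be even and let $\delta\in(0,1)$. There is a two-bus market with $S$ scenarios, one DA participant and three RT participants such that:*

1. *the run from $y^0=0$ is regular and has exactly $2^{S/2}$ curtailments;*
2. *$U^\star\ge1/2$, and $U(y^t)\le\delta U^\star$ for all $t\le2^{S/2}$;*
3. *every proposed trade has profit $U(z^t)-U(y^t)\ge(1-\delta)U^\star$.*

*The line rating is the same in all scenarios. Every utility has at most two linear pieces, and every number in the data has $O(S^2\log(2/\delta))$ bits.*

In the terminology of [1], every proposal is $\epsilon$-worthy with $\epsilon=(1-\delta)U^\star$.

To construct the market, let $n=S/2$ and let $\eta$ be the largest power of two not exceeding $\delta/120$. The line rating is $\eta$. Set $\alpha_0=\beta_0=0$ and, for $k\in[n]$,

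$$\alpha_k=\eta^{\,n+1-k},\qquad \beta_k=\alpha_k^{\,n+1},\qquad \ell_k=1-2\alpha_{k-1},\qquad h_k=2+2\beta_{k-1}.$$

Then $\ell_n<\dots<\ell_1=1$ and $2=h_1<\dots<h_n$. Also

$$\eta<1/100,\qquad \alpha_{k-1}\le\eta\alpha_k,\qquad \beta_{k-1}\le\eta\alpha_1\beta_k. \tag{1}$$

*Level* $k$ consists of an export scenario $E_k$ and an import scenario $I_k$. Each has probability $2^k\kappa$, where $\kappa=1/(2^{n+2}-4)$. Table I lists the participants.

**Table I.** Participants. An entry "$a$ at $b$" is a block of size $a$ with marginal cost or benefit $b$.

| Participant | Scenario $E_k$ | Scenario $I_k$ |
|---|---|---|
| G1: DA producer, bus 1 | $h_n$ at $2-\kappa$ | $h_n$ at $2-\kappa$ |
| D1: RT load, bus 1 | $\ell_k-\eta$ at 3, then 3 at 1 | $h_k+\eta$ at 3, then 3 at 1 |
| G2: RT producer, bus 2 | none | $\eta-\beta_k$ at 0, then 3 at $1+\kappa$ |
| D2: RT load, bus 2 | $\eta-\alpha_k$ at 4, then 3 at $3-\kappa$ | none |

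Power can only leave bus 1 in $E_k$ and can only enter it in $I_k$. So each scenario has one relevant limit, and we give the limit the scenario's name.

When $E_m$ becomes binding, the participants lower the proposed output of G1 to $\ell_m$. This relieves the export limits of all lower levels, and the SO stops announcing them. When $I_m$ then binds, they raise the output to $h_m$, which relieves the lower import limits. The effects of $E_m$ and $I_m$ now cancel, and all lower levels must be discovered again. Each level thus doubles the length of the run.

**Remark 1 (Scenario-dependent curtailment).** G1 takes part in every trade of this run. The hybrid rule of [1, Remark 3] curtails such trades uniformly, so it produces the same run.

**Remark 2 (Memory).** Suppose the participants instead continue to respect the rating of every limit ever announced. Each curtailment then reveals a new limit, so there are at most $2LS$ curtailments, as in ordinary constraint generation. The exponential delay is therefore caused by dropping limits that have ceased to bind.

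## V. Upper Bound on a Single Line

**Theorem 3 (Matching upper bound).** *Consider a network with two buses and one line, with all DA participants at the same bus. A regular run from any feasible state has at most*

$$2\sum_{i=1}^S\min\{2^{i-1},2^{S-i}\}$$

*curtailments. This equals $4(2^{S/2}-1)$ for even $S$ and is always less than $5\cdot2^{S/2}$. If the line becomes congested in only one direction during the run, there are at most $S$ curtailments.*

The worst case for this class of markets is thus $\Theta(2^{S/2})$. Flow in both directions requires a producer and a load at each bus. Within this class, the four participants of Theorem 2 are therefore the fewest that allow more than $S$ curtailments.

## VI. Radial Networks

**Theorem 4 (Lines and scenarios multiply).**

1. *For every $n\ge1$, there is a market on a star with $3n$ lines and one scenario whose run from $y^0=0$ is regular and has exactly $3(2^n-1)$ curtailments.*
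2. *For all positive integers $M,q$ with $Mq\ge2$, there is a market on a tree with $2M-1$ lines and $2q+2$ scenarios, and a feasible initial state, whose run is regular and has exactly $2^{Mq}-1$ curtailments.*

*Consequently, for $LS\ge20$, the largest number of curtailments in a regular run, over radial networks with $L$ lines and $S$ scenarios and over feasible initial states, lies between $2^{LS/10-1}$ and $3^{LS}$.*

On a deterministic tree, feasible multilateral trades decompose into bilateral ones [1, Appendix D]. Part 1 shows that this structure does not make the best-trade process fast.

## VII. Example

Table II traces the market of Section IV with six scenarios. Rounds 5 and 6 erase level 1, and rounds 6 and 7 rebuild it.

**Table II.** The run for $n=3$. The trade in round 8 is accepted in full.

| Round | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
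| Proposed output of G1 | $h_3$ | $\ell_3$ | $h_3$ | $\ell_1$ | $h_1$ | $\ell_2$ | $h_2$ | $\ell_1$ | $h_1$ |
| Limit that binds | $E_3$ | $I_3$ | $E_1$ | $I_1$ | $E_2$ | $I_2$ | $E_1$ | $I_1$ | |
| Limit released | | | | | | $E_1$ | $I_1$ | | |

## VIII. Concluding Remarks and Open Questions

Announcing only the binding limits can make fully cooperative participants take exponentially many rounds, even on one line. The lower bounds concern the best-trade rule. They do not cover every way of choosing trades, since participants who knew the network could propose the optimum at once. Two questions remain open.

- *DA participants at both buses.* For regular runs on one line, the worst case then lies between order $2^{S/2}$ and $3^S$. What is its growth rate?
- *Numerical range.* Our examples use data of widely different magnitudes. Is the expected number of curtailments polynomial after the data are randomly perturbed?

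## References

[1] J. Qin, R. Rajagopal and P. Varaiya, "Flexible market for smart grid: Coordinated trading of contingent contracts," arXiv:1701.06253, 2017.

[2] F. F. Wu and P. Varaiya, "Coordinated multilateral trades for electric power networks: Theory and implementation," *Int. J. Electr. Power Energy Syst.*, vol. 21, 1999.

[3] S. Rahimi Alangi, M. Bjørndal and E. Bjørndal, "Can intraday market be designed as a congestion management tool?" working paper, NHH Norwegian School of Economics.

[4] H.-P. Chao and S. Peck, "A market mechanism for electric power transmission," *J. Regul. Econ.*, vol. 10, 1996.

[5] G. Zoutendijk, *Methods of Feasible Directions*. Elsevier, 1960.

[6] V. Klee and G. J. Minty, "How good is the simplex algorithm?" in *Inequalities III*. Academic Press, 1972.

[7] T. L. Morin, N. Prabhu and Z. Zhang, "Complexity of the gravitational method for linear programming," *J. Optim. Theory Appl.*, vol. 108, 2001.

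[8] J. A. De Loera, J. Haddock and L. Rademacher, "The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential," *SIAM J. Comput.*, vol. 49, 2020.

[9] E. Bach, Y. Disser, S. Huiberts and N. Mosis, "An unconditional lower bound for the active-set method in almost-linear programming," arXiv:2507.16648.

[10] M. Patriksson and C. Strömberg, "Algorithms for the continuous nonlinear resource allocation problem: New implementations and numerical studies," arXiv:1501.07035, 2015.

[11] O. Friedmann, "A subexponential lower bound for Zadeh's pivoting rule for solving linear programs and games," in *Proc. IPCO*, 2011.

[12] D. M. Topkis, "Minimizing a submodular function on a lattice," *Oper. Res.*, vol. 26, 1978.

## Appendix A. Proofs of Theorem 1 and Lemma 1

We first record a *deletion property*: if $z$ is the unique solution of $R(A)$, it remains so when limits with positive slack at $z$ are deleted from $A$. Otherwise some $z'\ne z$ satisfies the remaining limits and has $U(z')\ge U(z)$. By concavity, points of the segment $[z,z']$ close to $z$ would also solve $R(A)$.

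**Proof of Theorem 1.** Suppose round $t$ is curtailed, and let $B^t=\{c\in A^t:\sigma_c(z^t)=0\}$. Since $0<\gamma^t<1$, the set $A^{t+1}$ consists of $B^t$ and at least one limit outside $A^t$. We call these new limits *added in round $t$*. Each is violated by $z^t$.

By the deletion property, $z^t$ is the unique solution of $R(B^t)$. The plan $z^{t+1}$ satisfies $B^t$ and differs from $z^t$, so $U(z^{t+1})<U(z^t)$. Hence no announcement repeats. For each line and scenario, at most one direction binds, so there are at most $3^{LS}$ announcements. ∎

**Proof of Lemma 1.** Put $\Delta=\tau^{t+1}-\tau^t=(1+\tau^t)\gamma^t/(1-\gamma^t)$. The update in Step 4 becomes

$$(1+\tau^{t+1})\,y^{t+1}=(1+\tau^t)\,y^t+\Delta z^t. \tag{2}$$

Since $\sigma_c$ is affine, the scaled slack changes by $\Delta\,\sigma_c(z^t)$. As $\gamma^t$ increases through $(0,1)$, $\Delta$ increases through $(0,\infty)$. So the SO chooses the largest $\Delta$ that keeps all scaled slacks nonnegative. ∎

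## Appendix B. Proof of Theorem 2

### A. The proposals

Fix an announcement $A$ and an output $x$ of G1. The best RT dispatch is unique and follows the merit order. For $x\ge\eta$, Table I gives the following.

- In $E_k$, the marginal value of $x$ is $3$ below $\ell_k-\alpha_k$ and $3-\kappa$ above it. If $E_k\in A$, it is instead $1$ above $\ell_k$.
- In $I_k$, it is $1$ above $h_k+\beta_k$ and $1+\kappa$ below it. If $I_k\in A$, it is instead $3$ below $h_k$.

The slacks of unannounced limits are

$$\sigma_{E_k}=\min\{\alpha_k,\ \ell_k-x\},\qquad \sigma_{I_k}=\min\{\beta_k,\ x-h_k\}. \tag{3}$$

For an announced limit, take the positive part of the same expression.

Including the cost of G1 in its two scenarios, level $k$ contributes

$$\kappa\,\bigl[\,b_k(x)+(2-\kappa)N_k(x)\,\bigr] \tag{4}$$

to the derivative of welfare, away from breakpoints. Here

$$b_k(x)=2^k\kappa\,\bigl(2+\mathbb 1\{x<\ell_k-\alpha_k\}-\mathbb 1\{x>h_k+\beta_k\}\bigr),$$

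$$N_k(x)=2^k\bigl(\mathbb 1\{I_k\in A,\ x<h_k\}-\mathbb 1\{E_k\in A,\ x>\ell_k\}\bigr).$$

Each contribution is positive just above $\eta$, and so also below $\eta$ by concavity.

The $b_k$ are positive with sum at most $3/2$, and the $N_k$ are even integers. So welfare strictly increases where $\sum_kN_k\ge0$ and strictly decreases elsewhere. In particular, $R(A)$ has a unique solution.

Call a level *full* if both its limits are announced and *empty* if neither is. Two kinds of round will recur.

- A round is *high at level $j$* if level $j$ is full, each higher level is full or empty, and no $E_k$ with $k<j$ is announced. Below $h_j$, all $N_k\ge0$. Above $h_j$, all $N_k\le0$ and $N_j<0$. Hence $x=h_j$.
- A round is *low at level $m$* if $E_m$ is announced, $I_m$ is not, all lower levels are full, and each higher level is full or empty. Below $\ell_m$, all $N_k\ge0$. Above $\ell_m$, we have $N_m=-2^m$, the lower levels contribute at most $2^m-2$, and the higher levels at most $0$. Hence $x=\ell_m$.

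For $k<j$, (1) gives $\ell_k-\ell_j\ge\alpha_k$ and $h_j-h_k\ge\beta_k$. By (3), the rates in Lemma 1 therefore satisfy three conditions.

**(R1)** In a low round at level $m$, each $E_k$ with $k<m$ has rate $\alpha_k$, and all other announced limits have rate $0$. The limit $I_m$ has rate at most $-1$. Each unannounced $E_k$ has rate at most $0$.

**(R2)** In a high round at level $j$, each $I_k$ with $k<j$ has rate $\beta_k$, and the limits of full levels have rate $0$. Each unannounced $E_k$ has rate at most $-1$. Each $I_k$ has rate at least $-2\beta_{k-1}$.

**(R3)** In both kinds of round, all rates are at least $-2$, and $I_k$ has rate at most $\beta_k$.

### B. The counter

Let $\lambda_k$ and $\rho_k$ be the scaled slacks of $E_k$ and $I_k$. The next lemma uses only (1) and (R1)–(R3).

**Lemma 2 (Counter).** *Let $m\in[n]$, and suppose each level above $m$ is full or empty. Say that the run is interrupted if a limit of an empty level above $m$ becomes binding. In each case below, within the stated time, either the run is interrupted or levels $1,\dots,m$ are all full. Until then every round is high or low.*

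*(a) Carry. A low round at level $m$ begins with $\rho_m=\rho$. The time is at most $2\rho$. Without interruption there are exactly $2^m-1$ curtailments.*

*(b) Sweep. Level 1 is full, levels $2,\dots,m$ are empty, and for some $d>0$,*

$$\tfrac12\alpha_kd\le\lambda_k\le\alpha_kd,\qquad \tfrac14\alpha_1\beta_kd\le\rho_k\le2\beta_kd\qquad(2\le k\le m). \tag{5}$$

*The time is at most $3\alpha_md$. Without interruption there are exactly $2^{m+1}-4$ curtailments.*

**Proof.** We use induction on $m$ and follow the run for as long as it is not interrupted. For $m=1$, (a) follows from (R1) and (b) is trivial. Let $m\ge2$.

*Part (a).* The low round ends when $I_m$ binds, after a time $d\le\rho$. At that moment $\lambda_k=\alpha_kd$ and $\rho_k=0$ for all $k<m$.

The next round is high at level $m$. The slack $\lambda_1$ reaches zero after a time $D\in[\alpha_1d/2,\ \alpha_1d]$. For $2\le k<m$, meanwhile, $\lambda_k\ge\alpha_kd-2\alpha_1d>0$. The round ends with $\rho_k=\beta_kD$ for all $k<m$.

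The third round is low at level 1 and lasts at most $\beta_1D$. Throughout it, for $2\le k<m$,

$$\alpha_kd-4\alpha_1d\le\lambda_k\le\alpha_kd,\qquad (\beta_k-2\beta_1)D\le\rho_k\le2\beta_kD .$$

By (1), these bounds imply (5). So the round ends when $I_1$ binds, and (b) applies with $m-1$ in place of $m$. The number of curtailments is $3+(2^m-4)=2^m-1$. The time is at most $d+2\alpha_1d+3\alpha_{m-1}d\le2\rho$.

*Part (b).* Measure time from the start of the sweep. We show by induction on $k$ that, at some time $\tau_k\le3\alpha_kd$, levels $1,\dots,k$ are full and levels $k+1,\dots,m$ are empty. We also show that the run from $\tau_{k-1}$ to $\tau_k$ is one high round followed by a carry at level $k$ lasting at most $6\beta_kd$. Take $\tau_1=0$, and let $k\ge2$.

Two estimates prevent limits from binding out of turn. First, up to time $3\alpha_kd$, each $i$ with $k<i\le m$ has

$$\lambda_i\ge\tfrac12\alpha_id-6\alpha_kd>0.$$

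Second, let $k\le i\le m$. Suppose the time is at most $d$, and the run so far consists of high rounds and of the carries below level $i$ just described. By (R2) and (R3), $\rho_i$ has lost at most

$$2\beta_{i-1}d+2\sum_{j<i}6\beta_jd\ \le\ 15\beta_{i-1}d\ <\ \tfrac14\alpha_1\beta_id .$$

So $\rho_i$ is still positive.

The slack $\lambda_k$ has not increased before $\tau_{k-1}$, and it falls at rate at least 1 in the high round that starts then. By the two estimates, that round ends when $E_k$ binds, at a time no later than $3\alpha_{k-1}d+\alpha_kd\le2\alpha_kd$.

At that moment $\rho_k\le3\beta_kd$ by (R3). By (a), the carry at level $k$ lasts at most $6\beta_kd\le\alpha_kd$. By the two estimates, no level in $k+1,\dots,m$ interrupts it. This completes the induction. The number of curtailments is $\sum_{k=2}^m2^k=2^{m+1}-4$. ∎

### C. The first four rounds

At $y^0=0$ all scaled slacks equal $\eta$. Put $d=\eta/(h_n-\ell_n)\le\eta$. All rates below come from (3).

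In round 0, $A=\emptyset$ and $x=h_n$. The limit $E_n$ binds first, after time $d$. In round 1, $A=\{E_n\}$ and $x=\ell_n$. The limit $I_n$ binds first, again after time $d$. Level $n$ is now full, and for $k<n$,

$$\lambda_k=(\ell_k-\ell_n+\alpha_k)d,\qquad \rho_k=(h_n-h_k+\beta_k)d .$$

We claim that round 2, with $x=h_n$, ends when $E_1$ binds, and that round 3, with $x=\ell_1$, ends when $I_1$ binds. In each case the relevant slack is at most $d$ at the start of the round and falls at rate at least 1. So each round lasts at most $d$. For $2\le k<n$:

- The difference $\lambda_k-\lambda_1$ starts at $(\alpha_k-\alpha_1-2\alpha_{k-1})d$ and falls at rate $2\alpha_{k-1}$ in both rounds. It stays in $[(1-7\eta)\alpha_kd,\ \alpha_kd]$.
- The difference $\rho_k-\rho_1$ starts at $(\beta_k-\beta_1-2\beta_{k-1})d$. It rises at rate $\beta_k-\beta_1$ in round 2 and falls at rate $2\beta_{k-1}$ in round 3. It stays in $[(1-5\eta)\beta_kd,\ 2\beta_kd]$.

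This proves the claim and establishes (5) with $m=n-1$. Since level $n$ is full, the sweep cannot be interrupted. All levels are therefore full after $4+(2^n-4)=2^n$ curtailments. By (R2), the next trade is accepted in full.

### D. Welfare

The total time is at most $4d+3\alpha_{n-1}d\le5\eta$. In every plan $z^t$, total consumption is at most 3 in each scenario. By (2), consumption at $y^t$ is at most $15\eta$ for $t\le2^n$. Marginal benefits are at most 4 and costs are nonnegative, so $U(y^t)\le60\eta$.

Selling half a unit from G1 to D1 is feasible and gives welfare at least $1/2$. Hence $U(y^t)\le120\eta\,U^\star\le\delta U^\star$. Part 3 follows because $U(z^t)\ge U^\star$. The bit bound follows from $\beta_1=\eta^{n(n+1)}$.

Finally, the accumulated output of G1 is at most $15\eta<\ell_n$, while its proposed output is at least $\ell_n$. This justifies Remark 1. ∎

## Appendix C. Proof of Theorem 3

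Let the DA participants be at bus 1, with total injection $x$. Let $f_s$ be the flow from bus 1 to bus 2 and $r$ the rating. We call $f_s\le r$ an *upper* limit and $f_s\ge-r$ a *lower* limit. Optimizing within each group of participants gives the welfare function

$$\Phi(x,f)=V_0(x)+\sum_s\bigl[V_{1,s}(f_s-x)+V_{2,s}(-f_s)\bigr].$$

Each $V$ is concave and equals $-\infty$ outside its domain. A concave function of a difference is supermodular. Hence, with coordinatewise maximum and minimum,

$$\Phi(v\vee v')+\Phi(v\wedge v')\ge\Phi(v)+\Phi(v'). \tag{6}$$

Let $v^t=(x^t,f^t)$ correspond to $z^t$. Define the disjoint sets

$$X_t=\{s:f^t_s\ge r\},\qquad Y_t=\{s:f^t_s\le-r\}.$$

**(a) If $x^t\le x^u$, then $X_t\subseteq X_u$ and $Y_u\subseteq Y_t$.**

Suppose $f^t_s\ge r>f^u_s$. Lower $f^t_s$ and raise $f^u_s$ by the same small amount. Both points still satisfy their announcements. The two arguments of $V_{1,s}$ move toward each other, since $f^t_s-x^t>f^u_s-x^u$. So do the two arguments of $V_{2,s}$. By concavity, the sum of the two objective values does not decrease, which contradicts uniqueness. The proof for $Y$ is symmetric.

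**(b) If $x^{t+1}<x^t$, some upper limit added in round $t$ has its scenario in $X_{t+1}$. If $x^{t+1}>x^t$, some lower limit added in round $t$ has its scenario in $Y_{t+1}$.**

Suppose all the added upper limits have positive slack at $v^{t+1}$. By the deletion property, $v^{t+1}$ is the unique maximizer subject to $B^t$ and the added lower limits. Also, $v^t$ is a maximizer subject to $B^t$.

The point $v^t\wedge v^{t+1}$ satisfies $B^t$, so (6) gives $\Phi(v^t\vee v^{t+1})\ge\Phi(v^{t+1})$. The point $v^t\vee v^{t+1}$ satisfies $B^t$ and the added lower limits, so it equals $v^{t+1}$. Thus $x^{t+1}\ge x^t$. The second statement is symmetric.

**(c) Counting.**

By (a), the sets $X_t$ form a chain. Rank the scenarios so that each $X_t$ is an initial segment, and let $a_i$ count the rounds in which the upper limit of rank $i$ is added. Define $a'_j$ in the same way for lower limits, using a separate ranking for the chain $Y_t$.

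Suppose the upper limit of a scenario $s$ of rank $i$ is added in rounds $t<u$. Then $s\in X_t\cap X_u$. In some round between them, this limit is released, so its proposed slack is positive and $s$ lies outside $X$. Thus, between successive additions, $s$ leaves $X$ and later returns.

When $s$ leaves, $x$ decreases by (a). By (b), an upper limit of rank less than $i$ has just been added. Hence $a_i\le1+\sum_{j<i}a_j$, which gives $a_i\le2^{i-1}$. Symmetrically, $a'_j\le2^{j-1}$.

When $s$ returns, $x$ increases. The new set $X$ has at least $i$ elements, so the new set $Y$ has at most $S-i$. By (b), a lower limit of rank at most $S-i$ has just been added. Hence

$$a_i\le1+\sum_{j\le S-i}a'_j\le2^{S-i}. \tag{7}$$

The same bounds hold for $a'_i$. Every curtailment adds a limit, so summing proves the main bound. If no lower limit is ever added, (7) gives $a_i\le1$ for all $i$. The case in which no upper limit is added is symmetric. ∎

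## Appendix D. Proof of Theorem 4

### A. The star

For $k\in[n]$, put $T_k=3\cdot2^{k-1}-2$ and $W_k=2^{(n+4)k}$. Level $k$ has three leaves, each with one participant and the following parameters.

| Leaf | Type | $w$ | $a$ | Rating $r$ |
|---|---|---|---|---|
| $P_k$ | producer | $W_k$ | $T_kw$ | $(T_k+1)w$ |
| $C_k$ | load | $2W_k$ | $(T_k+2)w$ | $(T_k+2)w$ |
| $Q_k$ | producer | $W_k$ | $(T_k+2)w$ | $(T_k+3)w$ |

Fix a sufficiently large reference price $\pi$. A leaf producer has a block of size $r-a$ at zero cost, followed by a block of size $a+w$ at marginal cost $\pi-2W_k$. A leaf load has one block of size $a+w$ at marginal benefit $\pi+2W_k$.

The hub has a producer of capacity $2\pi$ whose marginal cost equals its output. It also has a load of marginal benefit $3\pi$. The size of this load is chosen so that the market clears at price $\pi$ when nothing is announced.

**The proposals.** Write the hub price as $\pi+e$. Call a producer of level $k$ *on* if $e>-2W_k$, and a load of level $k$ *on* if $e<2W_k$. The flow on a leaf's line is:

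- $r+w$ if the leaf is on and unannounced;
- $r$ if it is on and announced;
- $r-a$ if it is off.

The corresponding rates in Lemma 1 are $-w$, $0$ and $a$. Call $r+w$ minus the flow the leaf's *shortfall*. The market clears when $e$ equals the total shortfall of producers minus that of loads.

Call a level full if all three of its limits are announced, and empty if none is. A full or empty level with all leaves on contributes zero to $e$. The shortfalls of all levels below $m$ total at most

$$\sum_{k<m}(4T_k+10)W_k\le\sum_{k<m}7\cdot2^kW_k<W_m/2 .$$

Since $W_m/2>2W_k$ for $k<m$, the following prices clear the market. In (ii) and (iii), each level above $m$ is full or empty.

- (i) If every level is full or empty, then $e=0$ and all leaves are on.
- (ii) If level $m$ has only $P_m$ announced, then $|e-W_m|<W_m/2$. Exactly the loads below level $m$ are off.
- (iii) If level $m$ has only $P_m$ and $C_m$ announced, then $|e+W_m|<W_m/2$. Exactly the producers below level $m$ are off.

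At these prices, each participant has a unique best response subject to its announced limit. These responses therefore form the unique solution of $R(A)$.

**The counter.** Define a leaf's *timer* as its scaled slack divided by $w$. Call level $k$ *fresh* if the timers of $P_k,C_k,Q_k$ are $T_k,\ T_k+1,\ T_k+2$.

Suppose levels $1,\dots,m$ are fresh, and each higher level is full or has all its timers above $3(2^m-1)$. We claim that levels $1,\dots,m$ are full after exactly $3(2^m-1)$ rounds of unit length, and that all higher leaves stay on meanwhile. The case $m=0$ is trivial.

By induction, the levels below $m$ are full at time $T_m-1$. Then $P_m$, $C_m$ and $Q_m$ bind at times $T_m$, $T_m+1$ and $T_m+2$, ending rounds of types (i), (ii) and (iii).

For $k<m$, the round of type (ii) raises the timer of $C_k$ from $0$ to $T_k+2$. The round of type (iii) lowers it to $T_k+1$, and raises the timers of $P_k$ and $Q_k$ from $0$ to $T_k$ and $T_k+2$. The lower levels are thus fresh again, and they fill in another $T_m-1$ rounds. The total is $2T_m+1=3(2^m-1)$, which proves the claim.

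From $y^0=0$, all levels are fresh one time unit into the first round. The run therefore has $3(2^n-1)$ curtailments, after which no rate is negative.

### B. The tree

Let $n=Mq$, and take the market of Section IV with any $\delta$. We divide its levels among $M$ lines, which then share the same scenarios.

**Modules.** Module $\mu\in[M]$ is a copy of the two-bus network that holds levels $(\mu-1)q+1,\dots,\mu q$. There are $2q$ ordinary scenarios and two control scenarios, all equally likely.

In the ordinary scenarios, each module has the data of its own scenarios $E_k$ and $I_k$. Its utilities in each are multiplied by $(2q+2)2^k\kappa$, so level $k$ still contributes (4). In the control scenarios, its RT participants have zero capacity and its DA participant has zero utility.

In even modules, reverse the sign of every injection, so that producers and loads exchange roles. The DA injection of module $\mu$ is then $\varsigma_\mu x_\mu$, where $\varsigma_\mu=(-1)^{\mu+1}$ and $x_\mu\in[0,h_n]$.

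**Coupling.** Join bus 1 of module $\mu$ to bus 1 of module $\mu+1$ by a *tie* of rating 3. Odd-numbered ties are *free* in the first control scenario, and even-numbered ties are free in the second. In all other cases a tie is *locked*.

For each tie and each scenario in which it is locked, add an RT producer at its first end and an RT load at its second end. Both have capacity 3 in that scenario and zero in the others. Suppose for now that every such pair runs at capacity and every locked tie carries 3 from its first end to its second. These injections and flows cancel, so locked ties can be ignored.

In the scenario where tie $\mu$ is free, add an RT participant at its first end with injection in $\varsigma_\mu[0,3]$. Balance of the two modules is then possible exactly when $x_\mu\le x_{\mu+1}$. The flow on the tie has magnitude $x_{\mu+1}<3$, so its limits never bind. A module on no free tie in a control scenario receives an RT participant at bus 1, with injection in $-\varsigma_\mu[0,3]$, to balance it. All the added participants start with zero utility.

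To enforce the supposition, let $\Psi$ be the total forward slack of the locked ties plus the total unused capacity of their pairs. It is affine in the injections. So, up to a constant, $-\Lambda\Psi$ can be added to welfare by adding linear terms to the individual utilities.

If the locked limits are announced, then $\Psi\ge0$ on the feasible set of $R(A)$, and $\Psi=0$ is attainable. There are finitely many such problems. Each is piecewise linear, with finitely many vertices that do not depend on $\Lambda$. For large $\Lambda$, all their solutions therefore have $\Psi=0$. In particular, locked limits that bind initially remain binding.

**The proposals.** Problem $R(A)$ now reduces to maximizing $\sum_\mu G_\mu(x_\mu)$ subject to $x_1\le\dots\le x_M$. The derivative $G_\mu'$ is positive below $\eta$, and above $\eta$ it is the sum of (4) over the levels of module $\mu$. Up to a constant, the objective is

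$$\int_0^{h_n}\ \sum_{\mu:\,x_\mu>\xi}G'_\mu(\xi)\,d\xi .$$

The set $\{\mu:x_\mu>\xi\}$ is a suffix of $[M]$. By the bounds on the $b_k$, for almost every $\xi$ the integrand has a unique best suffix. It is the longest of the suffixes that maximize the sum of $N_k(\xi)$ over their levels.

Let $g_\mu=h_k$, where $k$ is the lowest full level in modules $\mu,\dots,M$. If there is no such level, let $g_\mu=h_n$. The signs found in Appendix B-A give the following.

- *High round at level $j$.* For $\xi<h_j$, the best suffix is $[M]$. For $\xi>h_j$, all $N_k\le0$, with strict inequality exactly for the full levels with $h_k<\xi$. The best suffix is then $\{\mu:g_\mu>\xi\}$.
- *Low round at level $m$, held by module $\nu$.* For $\xi<\ell_m$, the best suffix is $[M]$. For $\xi>\ell_m$, every suffix containing $\nu$ has a negative sum. The best suffix is then $\{\mu>\nu:g_\mu>\xi\}$.

These suffixes shrink as $\xi$ grows, so they determine the unique solution. In a high round, $x_\mu=g_\mu$. In a low round, $x_\mu=\ell_m$ for $\mu\le\nu$ and $x_\mu=g_\mu$ for $\mu>\nu$.

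Thus every level up to the round's level sees the same $x$ as in Appendix B. Every higher full level $k$ sees a value in $[\ell_k,h_k]$. All levels see a value of at least 2 in a high round, and of at least $\ell_m$ in a low round. By (3), conditions (R1)–(R3) hold.

**The run.** Start with every $x_\mu=2$ and with $\Psi=0$. Let every $E_k$ bind, let every $I_k$ with $k<n$ bind, and let the flow in $I_n$ be zero. This state is feasible, because each copy of D1 can take the balance. The first round is low at level $n$. By Lemma 2(a), there are exactly $2^n-1$ curtailments before all levels are full. The next trade is accepted in full.

### C. The general bound

Let $LS\ge20$. If $S\ge4$, use Part 2 with $M=\lceil L/2\rceil$ and $q=\lfloor S/2\rfloor-1$. Then $Mq\ge LS/10\ge2$. Add an idle leaf or duplicate a control scenario if needed to obtain exactly $L$ lines and $S$ scenarios.

If $S\le3$, use Part 1 with $n=\lfloor L/3\rfloor$, adding idle leaves as needed. Take $S$ identical scenarios and make every participant RT, which leaves the run unchanged.

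In both cases there are at least $2^{LS/10-1}$ curtailments. The upper bound is Theorem 1. ∎
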